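# Asynchronous Gaussian Gibbs Sampling: A Sharp Delay Threshold for Total Variation Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling is often parallelized by letting workers update coordinates from stale reads. For Gaussian targets, existing theory gives conditions for correct means and studies the error in the covariance, but it does not determine when the whole sample is accurate. We answer this question for all well-conditioned Gaussians, sparse or dense. In dimension $n$, with partial correlations at most $\rho$, the largest tolerable delay for total variation accuracy is $n^{\gamma^*(\rho)+o(1)}$, where
$$\gamma^*(\rho)=\min\Big\{\frac12,\ \frac1{1+\rho+\rho^2}\Big\}.$$
Below this exponent, the KL error vanishes after $O(n\log n)$ writes, even for adaptively chosen stale reads. Above it, a constant delay can drive the total variation error to one. The exponent has a phase transition at $\rho=(\sqrt5-1)/2$ and tends to $1/3$ as $\rho\to1$. We also show that a damped, delay-adaptive step size restores the exponent $1/2$ for every $\rho$, with the median delay in place of the worst-case delay.

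## 1 Introduction

Sampling from a high-dimensional Gaussian with a given precision matrix is a basic task in graphical models and Bayesian inference. Gibbs sampling suits this task because each update uses one row of the matrix. A simple way to parallelize it is to let many workers read and write a shared state without waiting for each other (Smola & Narayanamurthy, 2010). This is known as asynchronous, or Hogwild, Gibbs sampling.

However, an update computed from stale values does not preserve the target. Johnson et al. (2013) analyzed this bias for Gaussians through means and covariances. De Sa et al. (2016) and Daskalakis et al. (2018) studied discrete models under Dobrushin's condition, and controlled small marginals, Lipschitz functions and low-degree polynomials. Such guarantees do not allow the output to replace an exact sample in an arbitrary computation, such as one involving extremes. That requires accuracy in total variation, which leads to the following question:

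*How much delay can asynchronous Gibbs sampling tolerate before its output becomes distinguishable from the target Gaussian?*

In a sparse model with delay $\tau$, a fraction of order $\tau/n$ of the updates is affected by staleness. This suggests a threshold at $\tau\approx\sqrt n$. We show that this prediction fails for strongly correlated Gaussians, and we find the correct exponent. Our contributions are as follows.

- We prove a KL bound for asynchronous Gibbs sampling from any Gaussian of bounded condition number. It needs neither sparsity nor diagonal dominance, and it gives vanishing error for $\tau\le n^\gamma$ with $\gamma<\gamma^*(\rho)$.
- We prove that $\gamma^*(\rho)$ is *sharp for every $\rho\in(0,1)$*. For strongly log-concave targets, we show that no positive exponent works for all bounded condition numbers.
- We show that a *delay-adaptive step size* gives limiting KL error $\tilde O(\tau_{\rm median}^2/n)$ for every well-conditioned Gaussian. Nearly $\sqrt n$ workers of arbitrary speeds can therefore share one chain.

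## 2 Related Work

**Asynchronous Gibbs sampling.** Johnson et al. (2013) proved that a block-parallel Hogwild sampler is stable and has the correct mean when the precision matrix is generalized diagonally dominant. They also analyzed its covariance error. Terenin et al. (2020) obtained convergence by adding a Metropolis–Hastings correction. De Sa et al. (2016) introduced a stochastic model of stale reads for Gibbs sampling. They measured bias in a sparse variation distance, regarding total variation as too conservative. Daskalakis et al. (2018) extended their bounds to certain functions of all variables. For a related synchronous chain on Ising spins, Dai Pra et al. (2012) proved total variation accuracy at high temperature when $o(\sqrt n)$ spins change per step.

**Entropy methods and sparse mixtures.** We use the entropy factorization of Ascolani et al. (2024). Lin et al. (2026) use the KL chain rule to analyze Gibbs samplers with perturbed conditionals, and our one-step inequality is of that type. Conditioning an update error on the current state appears in Vempala & Wibisono (2019), and comparing time reversals through entropy goes back to Föllmer (1985). The form of our exponent comes from the detection boundary for sparse heteroscedastic mixtures (Cai et al., 2011). That boundary concerns independent observations. Our main task is to show that it also governs a dependent, non-Markov process.

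**Delay-adaptive algorithms.** Without noise, our iteration is an asynchronous linear solver (Avron et al., 2015; Carson & Ma, 2026). Koloskova et al. (2022) reduce the step size of SGD when the delay exceeds a threshold, and they relate the average delay to the number of workers. Wang et al. (2024) place the threshold at the median delay, so that half of the steps keep their full size. Corollary 5.9 uses these two counting arguments.

## 3 Preliminaries

**Gaussian targets.** Gibbs sampling commutes with translations and coordinate rescalings. We may therefore take
$$\pi=\mathcal N(0,Q^{-1}),\qquad Q=I-A,$$
where $A$ is symmetric with zero diagonal. The entries $A_{ij}$ are the partial correlations. We call $z(x)=Qx$ the vector of residuals. Under $\pi$, the residual $z_i=x_i-(Ax)_i$ is standard normal and independent of $x_{-i}$. We write $\|\cdot\|$ for the Euclidean and operator norms.

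**Asynchronous updates.** Let $X_t$ be the shared state after $t$ writes. The next write uses a site $i=i_{t+1}$, a standard normal $\xi_{t+1}$, and a possibly stale copy $Y_t$ of the state. For a step size $\omega\in(0,1]$, it sets
$$X_{t+1}(i)=(1-\omega)X_t(i)+\omega(AY_t)_i+\sigma\xi_{t+1},\qquad \sigma^2=\omega(2-\omega),\tag{1}$$
and leaves the other sites unchanged. The case $\omega=1$ is standard asynchronous Gibbs sampling. When $Y_t=X_t$, Eq. (1) is the relaxed Gibbs update of Adler (1981), which is reversible for $\pi$.

We write $\mu_t$ for the law of $X_t$ and $H_t=\mathrm{KL}(\mu_t\|\pi)$. By Pinsker's inequality, $\mathrm{TV}(\mu_t,\pi)\le\sqrt{H_t/2}$.

## 4 Proposed Method: Delay-adaptive Gibbs Sampling

Consider two variables with partial correlation $\rho>0$, started from $\pi$. Suppose that both are updated and neither update sees the other. We call this a collision. The resulting covariance is
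$$(I-\omega Q)Q^{-1}(I-\omega Q)+\sigma^2I=Q^{-1}-\omega^2A.\tag{2}$$
Thus a collision multiplies the variance of $x_1-x_2$ by $1+\omega^2(\rho+\rho^2)$. When this factor exceeds two, fewer than $\sqrt n$ collisions suffice to produce extremes that the target almost never produces. Algorithm 1 optionally uses damping to keep the factor below two.

> **Algorithm 1: Asynchronous Gibbs sampling (with delay adaptation)**
>
> **Input:** initial state, step size $\omega$, optional delay threshold $\tau_c$.
>
> Each worker repeats:
> 1. Record the shared arrival counter and draw a uniform site $i$.
> 2. Read the state without locks, obtaining $y$, and compute $(Ay)_i$.
> 3. Let the delay be the increase in the counter since line 1, and increment the counter.
> 4. If delay adaptation is on and the delay exceeds $\tau_c$, use step size zero. Otherwise apply Eq. (1).
>
> Lines 3 and 4 form one atomic arrival.

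**Delay-adaptive step size.** The adaptive version uses $\omega=2/3$ for delays up to $\tau_c$. An arrival with step size zero leaves the state unchanged and does not count as a write. The standard version uses $\omega=1$ and needs no counter.

## 5 Theoretical Analysis

We state the assumptions first. Section 5.1 then gives the convergence rate and the threshold, and Section 5.2 treats delay adaptation.

**Assumption 5.1 (Conditioning).** $\kappa^{-1}I\preceq Q\preceq\kappa I$, and $\max_{i,j}|A_{ij}|\le\rho$ for some $\rho\in(0,1]$.

This implies $\|A\|\le\kappa$. The bound with $\rho=1$ always holds. Absolute row sums of $A$ may be of order $\sqrt n$, so the assumption allows matrices that are far from diagonally dominant.

**Assumption 5.2 (Uniform Updates).** The variables $X_t,Y_t,i_t,\xi_t$ are adapted to a filtration $(\mathcal F_t)$. The pair $(i_{t+1},\xi_{t+1})$ is independent of $\mathcal F_t$ and has law $\mathrm{Unif}[n]\otimes\mathcal N(0,1)$.

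**Assumption 5.3 (Bounded Delay).** For an integer $\tau\ge1$ and all $t,j$, we have $Y_t(j)\in\{X_s(j):(t-\tau)_+\le s\le t\}$.

As in De Sa et al. (2016), the delays do not depend on the site being written. They may differ across coordinates and may depend on the entire past. Section 5.2 removes the need for a bound on the worst-case delay.

### 5.1 Convergence Rate and Delay Threshold

**Theorem 5.4.** *Let $\Lambda=\omega^{3/2}\rho+\omega^2\rho^2$, and fix $p\in(1,2]$ with $(p-1)\Lambda<1$. There are an absolute constant $c$ and constants $C,n_0$ depending only on $(\kappa,\rho,\omega,p)$ with the following property. Under Assumptions 5.1–5.3, if $n\ge n_0$ and $\tau\le\sqrt n/\log^4n$, then for all $t$,*
$$\mathrm{KL}(\mu_t\|\pi)\le e^{-\omega t/(2\kappa n)}\,\mathrm{KL}(\mu_0\|\pi)+C(\log n)^c\,n\Big(\frac\tau n\Big)^p.$$

**Corollary 5.5.** *Let $\omega=1$, and fix $\kappa$, $\rho$ and $\gamma<\gamma^*(\rho)$. If $\tau\le n^\gamma$ and $H_0\le n^{O(1)}$, then $\mathrm{TV}(\mu_t,\pi)\le n^{-\Omega(1)}$ at all times after $O(\kappa n\log n)$ writes.*

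For example, $\mu_0=\mathcal N(x_0,I)$ has $H_0\le\frac\kappa2\|x_0\|^2+\frac n2\log\kappa$. The next theorem gives the matching lower bound.

**Theorem 5.6.** *Fix $\rho\in(0,1)$, $\omega\in(0,1]$ and*
$$\min\Big\{\frac12,\frac1{1+\omega^2(\rho+\rho^2)}\Big\}<\gamma<1.$$
*For even $n$, let $\pi$ consist of $n/2$ independent pairs with partial correlation $\rho$. Let $Y_t=X_{(t-\tau)_+}$ with $\tau=\lfloor n^\gamma\rfloor$. Then, for every initial law,*
$$\liminf_{t\to\infty}\mathrm{TV}(\mu_t,\pi)\ge1-o(1)\qquad\text{as }n\to\infty.$$

**Remark 5.7.** This target satisfies Assumption 5.1 with $\kappa=1/(1-\rho)$, and the schedule is that of $\tau+1$ equally fast workers. Hence $\gamma^*(\rho)$ is the exact threshold exponent of the standard sampler over the class in Assumption 5.1, for every fixed $\kappa\ge1/(1-\rho)$. In particular, $1/3$ is the largest exponent that is safe for all well-conditioned Gaussians. It is safe because $|A_{ij}|\le1-1/\kappa$.

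**Comparison to log-concave targets.** Sequential Gibbs sampling has the same entropy contraction guarantee for Gaussian and strongly log-concave targets (Ascolani et al., 2024). Their tolerance to delay is different. In the next statement, a write resamples its site from the conditional law of $\pi$ given the stale read.

**Proposition 5.8.** *Fix $\nu>5$ and $5/\nu<\gamma<1$. Let $\pi$ consist of $n/2$ independent pairs with density proportional to*
$$\exp\big(-\tfrac12(x^2+y^2)-\tfrac\nu2(x+y)_+^2\big).$$
*The potential is $1$-strongly convex and $(1+2\nu)$-smooth. Asynchronous Gibbs sampling started from $\pi$, with constant delay $\lfloor n^\gamma\rfloor$, has $\mathrm{TV}(\mu_n,\pi)\to1$.*

### 5.2 Convergence Rate of Delay-adaptive Gibbs Sampling

Now fix the timing of all reads and arrivals in advance, with no bound on the delays. Let $\tau_1,\dots,\tau_T$ be the delays of the first $T$ arrivals.

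**Corollary 5.9.** *Under Assumption 5.1, run delay-adaptive Algorithm 1 with $\omega=2/3$ and an integer $1\le\tau_c\le\sqrt n/\log^4n$. Suppose that at least half of the $\tau_k$ are at most $\tau_c$. For $n\ge n_0(\kappa)$, the law $\mu$ of the state after $T$ arrivals satisfies*
$$\mathrm{KL}(\mu\|\pi)\le e^{-T/(6\kappa n)}H_0+C(\kappa)(\log n)^c\,\frac{\tau_c^2}{n}.$$
*The condition on the $\tau_k$ holds for $\tau_c=\tau_{\rm median}$. With $R$ workers, it also holds for $\tau_c=2R$.*

**Remark 5.10.** When $H_0\le n^{O(1)}$, a pool of $\sqrt n/\mathrm{polylog}(n)$ workers produces an accurate sample after $O(\kappa n\log n)$ arrivals in total, whatever their speeds. By Theorem 5.6, no fixed step size has a threshold exponent above $1/2$.

## 6 Conclusion

We determined the delay exponent at which asynchronous Gibbs sampling from well-conditioned Gaussians loses total variation accuracy. For weak correlations, a quadratic statistic detects the bias first. For strong correlations, the extremes detect it at polynomially smaller delays. Damping removes this second obstruction, and a delay threshold removes the dependence on stragglers. Our exponents match for $\omega=1$ and for $\omega\le2/3$. We leave open the remaining step sizes, the behavior at the threshold, and upper bounds for general log-concave targets.

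## A Convergence analysis for asynchronous Gibbs sampling

The proof compares the recent past, given the present state, with a delay-free chain run backwards. The decrease in entropy pays for this comparison. The remaining error is governed by the $p$-th moment of the likelihood ratio of one collision. The standard facts (F1)–(F5) are stated in Lemma C.1.

*Proof of Theorem 5.4.* Assume $H_0<\infty$. Put
$$\ell=\log n,\quad \varepsilon=\tau/n,\quad \lambda=\frac{\omega}{2\kappa n},\quad G_s=e^{-\lambda s}H_0+\beta,$$
where $\beta\ge0$ is chosen at the end. We write $a\lesssim b$ for $a\le C\ell^cb$, with $c$ absolute and $C$ depending only on $(\kappa,\rho,\omega,p)$. These constants never depend on $t$, $H_0$ or $\beta$. Throughout, $n$ is sufficiently large.

We prove $H_t\le G_t$ by induction. Fix $t$ and assume $H_s\le G_s$ for all $s\le t$. Since $\lambda\tau\le\varepsilon/2$,
$$G_s\le(1+\varepsilon)G_k\quad\text{whenever }k-\tau\le s\le k.\tag{3}$$

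Write $X=X_t$, $z=QX$, $\delta=Y_t-X_t$ and $t_0=(t-\tau)_+$. Let $W=\{t_0+1,\dots,t\}$ be the window of recent writes, and let $S=\{i_s:s\in W\}$. Let $u_s=X_s(i_s)-X_{s-1}(i_s)$ be the increment at time $s$. Define
$$\Xi=\tau^2/n+\varepsilon G_t,\qquad K_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z_i\mid X_{-i})\,\|\,\mathcal N(0,1)\big),\qquad K=\sum_iK_i.$$
Since $\Xi\ge1/n$, it absorbs all superpolynomially small terms. Finally, let $\varphi$ be the standard normal density, and set
$$L(y,a)=\frac{\varphi(y-a)}{\varphi(y)}=e^{ay-a^2/2},\qquad\psi(x)=\min\{|x|,x^2\}.$$

**One-step inequality.** Let $\eta,\xi,\zeta$ be fresh independent standard normals. Put
$$M=\sqrt\omega A,\quad D_i=(M\delta)_i,\quad V_i=\sqrt{1-\omega}\,z_i+\sqrt\omega\,\eta,\quad\mathcal G_i=(X_{-i},V_i).$$
If $i_{t+1}=i$, then by Eq. (1) the new residual at $i$ can be represented as $\sqrt{1-\omega}\,V_i+\sqrt\omega(\xi+D_i)$. If $(X_{-i},V_i,\xi+D_i)$ had law $\pi_{-i}\otimes\mathcal N(0,1)^{\otimes2}$, the new state would have law $\pi$.

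By data processing, the chain rule and (F3), the divergence of the new state from $\pi$ is therefore at most $(H_t-K_i)+(1-\omega)K_i+\mathcal E_i$, where
$$\mathcal E_i=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi+D_i\mid\mathcal G_i)\,\|\,\mathcal N(0,1)\big).$$
Averaging over $i$ and using convexity gives
$$H_{t+1}\le H_t-\frac\omega nK+\frac1n\sum_i\mathcal E_i.\tag{4}$$

**Reversing the window.** Let $P$ be the law of $(X_{t_0},(i_s,u_s)_{s\in W})$. Let $P^*$ be its law for the delay-free chain started from $X_{t_0}\sim\pi$. Define
$$B(x)=\mathrm{KL}\big(P(\cdot\mid X_t=x)\,\|\,P^*(\cdot\mid X_t=x)\big),\qquad B=\mathbb EB(X).$$
Conditioning on $X_t$ gives $\mathrm{KL}(P\|P^*)=H_t+B$. The forward chain rule, convexity and $\omega^2\le\sigma^2$ give
$$\mathrm{KL}(P\|P^*)\le H_{t_0}+\frac1{2n}\sum_{s\in W}\mathbb E\|A(Y_{s-1}-X_{s-1})\|^2.$$
By Lemma C.3,
$$B\le H_{t_0}-H_t+C\,\Xi.\tag{5}$$

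Each delay-free single-site kernel is reversible. Under $P^*(\cdot\mid X_t)$, the window is therefore generated backwards as follows. For $s=t,t-1,\dots,t_0+1$, draw $i_s$ uniformly, and draw $-u_s$ from $\mathcal N(-\omega z_{i_s}(X_s),\sigma^2)$. In particular, the sites are i.i.d. uniform.

Put $w_j=-\omega z_j+\sigma\zeta$. We claim that any measurable functions $f_j(x,w)\in[0,1]$ satisfy
$$\mathbb E\sum_{s\in W}f_{i_s}(X,-u_s)\le B+C\,\Xi+4\varepsilon\sum_j\mathbb Ef_j(X,w_j).\tag{6}$$
To see this, let $\bar f_s=\frac1n\sum_j\mathbb E_\zeta f_j(X,-\omega z_j(X_s)+\sigma\zeta)$. Since $e^f\le1+2f$ on $[0,1]$, successive backward conditioning shows that $\exp\sum_s(f_{i_s}(X,-u_s)-2\bar f_s)$ has mean at most one under $P^*(\cdot\mid X_t)$. By (F1), the left side of Eq. (6) is at most $B+2\mathbb E\sum_s\bar f_s$. Applying (F1) to two normal laws of variance $\sigma^2$ gives
$$\bar f_s\le\frac1{2n}\|Q(X_s-X)\|^2+\frac2n\sum_j\mathbb E_\zeta f_j(X,w_j).$$
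Summing over $s$ and using Lemma C.3 proves Eq. (6).

**Truncating the stale shift.** Set $\hat\delta_j=\delta_j$ if site $j$ is written exactly once in $W$ and that increment has magnitude at most $\ell$. Otherwise set $\hat\delta_j=0$. Then $\hat\delta$ is supported on $S$ and $\|\hat\delta\|_\infty\le\ell$. Each nonzero $\hat\delta_j$ equals $-u_s$ for the write $s$ to site $j$.

If $N_j$ counts the writes to $j$ in $W$, then
$$|\delta_j-\hat\delta_j|\le\sum_{s\in W:\,i_s=j}|u_s|\mathbf 1\{|u_s|>\ell\}+\ell N_j\mathbf 1\{N_j\ge2\}.$$
Also $\mathbb E\sum_jN_j(N_j-1)\le\tau^2/n$. Lemmas C.2 and C.3 thus give $\mathbb E\|\delta-\hat\delta\|^2\lesssim\Xi$.

Next split $M=M'+M''$, where $M'$ keeps the entries of magnitude above $\ell^{-4}$. Let $\partial i=\{j:M'_{ij}\ne0\}$. This relation is symmetric. Rows of $M$ have norm at most $\kappa$ and entries of magnitude at most one, so
$$|\partial i|\le d:=\kappa^2\ell^8,\qquad\|M''\|\le m:=\kappa+d.$$
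Put $b=M'\hat\delta$ and $c=M''\hat\delta$. Call row $i$ *regular* if both of the following hold:

1. $\sum_{s\in W}|M''_{i,i_s}|\le\ell^{-2}$.
2. At most one write in $W$ lands in $\partial i$.

The variables $\ell^4|M''_{i,i_s}|$ are independent, lie in $[0,1]$, and have means summing to at most $\ell^4\tau\kappa/\sqrt n\le\kappa$. By Chernoff's bound, condition 1 fails with probability at most $e^{2\kappa-\ell^2}$. On that event we use $|b_i|+|c_i|\le\ell\tau$. If condition 1 holds and $k$ writes land in $\partial i$, then $|b_i|+|c_i|\le\ell(k+1)$. Since $\mathbb Ek(k-1)\le(d\varepsilon)^2$, we obtain
$$\mathbb E\sum_i(|b_i|+|c_i|)^2\,\mathbf 1\{i\text{ is not regular}\}\lesssim\Xi.\tag{7}$$
On regular rows set $\hat D_i=b_i+c_i$ and $\hat c_i=c_i$. On other rows set both to zero. Then
$$|\hat c_i|\le1/\ell,\qquad|\hat D_i|\le2\ell,\qquad\mathbb E\|D-\hat D\|^2\lesssim\Xi.$$

Let $|y|\le4\ell$ and let $i$ be regular. If $b_i=0$, Taylor's formula gives $|L(y,c_i)-1-yc_i|\le C\ell^2c_i^2$. If $b_i\ne0$, then $b_i=-M_{i,i_s}u_s$ for one write with $i_s\in\partial i$, and
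$$L(y,b_i+c_i)=L(y,b_i)\,e^{c_i(y-b_i)-c_i^2/2}\le e^5L(y,b_i).$$
Thus, for every row and every $|y|\le4\ell$,
$$|L(y,\hat D_i)-1-y\hat c_i|\le C\ell^2\hat c_i^2+\sum_{j\in\partial i}\Big[5\cdot\mathbf 1\{j\in S\}+e^5\sum_{s\in W:\,i_s=j}L(y,-M_{ij}u_s)\Big].\tag{8}$$

Define
$$r_j=\mathbb P(j\in S\mid X),\qquad v_i=\mathbb E[\hat c_i^2\mid X],\qquad h_{ij}(\mathcal G_i,y)=\mathbb E\Big[\sum_{s\in W:\,i_s=j}L(y,-M_{ij}u_s)\,\Big|\,\mathcal G_i\Big].$$
Apply Lemma C.4 conditionally on $\mathcal G_i$ and insert Eq. (8). Use $\psi(\sum_{a=1}^kx_a)\le k^2\sum_a\psi(x_a)$, and $\psi(ax)\le a^2\psi(x)$ for $a\ge1$. For all terms except $h_{ij}$, use $\psi(x)\le x^2$ and pass from $\mathcal G_i$ to $X$ by Jensen's inequality. This is valid because $\mathcal G_i$ is a function of $X$ and the independent variable $\eta$. We obtain
$$\sum_i\mathcal E_i\lesssim\Xi+\underbrace{\mathbb E\|r\|^2}_{J_1}+\underbrace{\mathbb E\|\mathbb E[\hat c\mid X]\|^2}_{J_2}+\underbrace{\mathbb E\|v\|^2}_{J_3}+\underbrace{\sum_i\sum_{j\in\partial i}\mathbb E\int\psi(h_{ij})\varphi\,dy}_{J_4}.\tag{9}$$

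**Bounding $J_1$.** Condition on $X$. The sites are i.i.d. uniform under $P^*$, and $\sum_jr_j\le\tau$. By (F1),
$$\|r\|^2\le\mathbb E\Big[\sum_{s\in W}r_{i_s}\,\Big|\,X\Big]\le B(X)+\tau\log\Big(\frac1n\sum_je^{r_j}\Big)\le B(X)+\frac{2\tau^2}n.$$
Hence $J_1\lesssim B+\Xi$.

**Bounding $J_2$.** We have $|\mathbb E[\hat\delta_j\mid X]|\le\ell r_j$. By Eq. (7),
$$J_2\le2\,\mathbb E\|M''\mathbb E[\hat\delta\mid X]\|^2+2\,\mathbb E\|c-\hat c\|^2\lesssim J_1+\Xi.$$

**Bounding $J_3$.** Condition on $X$ and put $F=\mathrm{diag}(v)^{1/2}M''$. Since $v_i\le1$, we have $\|F\|\le m$. Define
$$Z=\max_{\|x\|_\infty\le1,\ \mathrm{supp}\,x\subseteq S}\|Fx\|=\max_{\|a\|\le1}\sum_{j\in S}|(F^\top a)_j|.$$
Then $\|v\|^2=\mathbb E[\sum_iv_i\hat c_i^2\mid X]\le\ell^2\,\mathbb E[Z^2\mid X]$.

Let $Z_s$ be the same maximum with the draw $i_s$ omitted, and let $a$ attain $Z$. If $i_s$ occurs more than once, then $Z_s=Z$. Otherwise $0\le Z-Z_s\le|(F^\top a)_{i_s}|$. It follows that $\sum_s(Z^2-Z_s^2)^2\le4m^2Z^2$. By (F5) and (F1),
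$$\mathbb E[Z^2\mid X]\le4m^2B(X)+2\,\mathbb E^*Z^2,$$
where $\mathbb E^*$ refers to i.i.d. uniform sites.

Let $N=F^\top F$, which has Frobenius norm at most $m^2\|v\|$. Since $Z^2\le\sum_{s,s'\in W}|N_{i_s,i_{s'}}|$,
$$\mathbb E^*Z^2\le\frac\tau n\mathrm{tr}N+\frac{\tau^2}{n^2}\sum_{j,k}|N_{jk}|\le\Big(\frac\tau{\sqrt n}+\frac{\tau^2}n\Big)m^2\|v\|\le\frac{2m^2\tau}{\sqrt n}\|v\|.$$
Solving the resulting quadratic inequality gives $\|v\|^2\le8\ell^2m^2B(X)+16\ell^4m^4\tau^2/n$. Hence $J_3\lesssim B+\Xi$.

**Bounding $J_4$.** This term determines the exponent. Sums over $(i,j)$ range over $j\in\partial i$. Let $\theta_{ij}=\min\{1,h_{ij}\}$, so that $\psi(h_{ij})=h_{ij}\theta_{ij}\ge\theta_{ij}^2$. By the definition of $h_{ij}$,
$$J_4=\sum_{(i,j)}\mathbb E\sum_{s\in W:\,i_s=j}\theta_{ij}(\mathcal G_i,\xi-M_{ij}u_s)\le d\tau<\infty.$$
Apply Eq. (6) to $f_j(X,w)=\frac1d\sum_{i\in\partial j}\mathbb E_{\eta,\xi}\,\theta_{ij}(\mathcal G_i,\xi+M_{ij}w)$. This gives
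$$J_4\le d(B+C\Xi)+4\varepsilon\sum_{(i,j)}\mathbb E\,\theta_{ij}(\mathcal G_i,\xi+M_{ij}w_j).\tag{10}$$

If $X$ had law $\pi$, then $z_i$ given $\mathcal G_i$ would have law $\mathcal N(\sqrt{1-\omega}\,V_i,\omega)$. By the chain rule, the expected divergence of its actual conditional law from this one is at most $K_i$.

The variable $z_j+A_{ij}z_i$ depends only on $X_{-i}$. Under the reference conditional law, $z_j$ is therefore normal with variance $\omega A_{ij}^2$ and mean
$$\bar z_{ij}=z_j+A_{ij}\big(z_i-\sqrt{1-\omega}\,V_i\big).$$
So $\xi+M_{ij}w_j$ is conditionally normal, with mean $-\omega^{3/2}A_{ij}\bar z_{ij}$ and a deterministic variance. Write its density as $k_{ij}(y)\varphi(y)$. By (F1),
$$\mathbb E\,\theta_{ij}(\mathcal G_i,\xi+M_{ij}w_j)\le K_i+2\,\mathbb E\int\theta_{ij}k_{ij}\varphi\,dy.$$

For $x\ge0$ and $\theta\in[0,1]$, we have $8x\theta\le\theta^2/2+32\psi(x)$. Use this with $x=\varepsilon k_{ij}$ in Eq. (10). The $\theta^2$ terms total at most $J_4/2$, so
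$$J_4\lesssim B+\Xi+\varepsilon K+\varepsilon\sum_{(i,j)}\mathbb E\chi_{ij},\qquad\chi_{ij}=\frac1\varepsilon\int\psi(\varepsilon k_{ij})\varphi\,dy\in[0,1].\tag{11}$$

The variable $\chi_{ij}$ depends only on $(z_i,z_j,\eta)$. Under $\pi$, the pair $(z_i,z_j)$ is independent of $X_{-\{i,j\}}$. By convexity, and by (F2) applied to the two-dimensional conditional law, the divergence of $(z_i,z_j)$ from its law under $\pi$ is at most $\kappa(K_i+K_j)$. Using (F1) and $\psi(x)\le|x|^p$,
$$\mathbb E\chi_{ij}\le\kappa(K_i+K_j)+2\varepsilon^{p-1}\,\mathbb E_\pi\int k_{ij}^p\varphi\,dy.\tag{12}$$

We now compute the last moment. Write $a=A_{ij}$. Under $\pi$, we have $\mathrm{Var}\,\bar z_{ij}=1-\omega a^2$ and $\mathrm{Var}\,w_j=2\omega$. The Gaussian pair $(\bar z_{ij}/\sqrt{1-\omega a^2},\ \xi+M_{ij}w_j)$ thus has covariance
$$I+\begin{pmatrix}0&g\\g&2\omega^2a^2\end{pmatrix},\qquad g^2=\omega^3a^2(1-\omega a^2).$$
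Its eigenvalues are $1+\lambda_\pm$, where
$$\lambda_\pm=\omega^2a^2\pm\omega^{3/2}|a|\in[-\tfrac14,\Lambda].$$
The density of this pair relative to $\mathcal N(0,I_2)$ is $k_{ij}$. Gaussian integration gives
$$\mathbb E_\pi\int k_{ij}^p\varphi\,dy=\prod_\pm(1+\lambda_\pm)^{(1-p)/2}\big(1-(p-1)\lambda_\pm\big)^{-1/2}\le C,$$
because $(p-1)\Lambda<1$. There are at most $nd$ pairs, so Eqs. (11) and (12) yield
$$J_4\lesssim B+\Xi+\varepsilon K+n\varepsilon^p.$$

**Combining the bounds.** By Eq. (9), there is $\Gamma=C\ell^c$ such that $\sum_i\mathcal E_i\le\Gamma(B+\Xi+\varepsilon K+n\varepsilon^p)$. Substitute this and Eq. (5) into Eq. (4), and use $\tau^2/n\le n\varepsilon^p$. For a constant $C_1\ge1$,
$$H_{t+1}\le H_t-\frac{\omega-\Gamma\varepsilon}nK+\frac\Gamma n(H_{t_0}-H_t)+\frac{C_1\Gamma}n(\varepsilon G_t+n\varepsilon^p).$$
Since $\varepsilon\le n^{-1/2}$, we have $(C_1+1)\Gamma\varepsilon\le\omega/(4\kappa)$ for large $n$. Also $K\ge H_t/\kappa$ by (F2). Hence
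$$H_{t+1}\le\Big(1-\frac{3\omega}{4\kappa n}-\frac\Gamma n\Big)H_t+\frac\Gamma nH_{t_0}+\frac{C_1\Gamma\varepsilon}nG_t+C_1\Gamma\varepsilon^p.$$
All coefficients are nonnegative. The induction hypothesis and Eq. (3) give
$$H_{t+1}\le(1-\lambda)G_t+C_1\Gamma\varepsilon^p.$$
With $\beta=C_1\Gamma\varepsilon^p/\lambda$, the right side is at most $G_{t+1}$. This closes the induction. ∎

*Proof of Corollary 5.5.* Here $\Lambda=\rho+\rho^2$. The supremum of $1-1/p$ over admissible $p$ is $\gamma^*(\rho)$. Choose an admissible $p$ with $\gamma<1-1/p$. Then $n(\tau/n)^p\le n^{1-p(1-\gamma)}$ is polynomially small. Apply Theorem 5.4 and Pinsker's inequality. ∎

*Proof of Corollary 5.9.* Delete the arrivals with step size zero. The timing is fixed, so the remaining writes satisfy Assumptions 5.2 and 5.3 with $\tau=\tau_c$. There are at least $T/2$ of them. Taking $\rho=1$ gives $\Lambda=(2/3)^{3/2}+4/9<1$, so Theorem 5.4 applies with $p=2$.

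With $R$ workers, each arrival adds to the delay of at most $R-1$ other updates. Thus $\sum_k\tau_k\le(R-1)T$, and at least half of the delays are at most $2R$. ∎

## B Lower bounds for asynchronous Gibbs sampling

*Proof of Theorem 5.6.* Put $\ell=\log n$, $q=1-\omega(1-\rho)<1$ and $\bar v=\sigma^2/(1-q^2)$. Constants may depend on $\rho,\omega,\gamma$.

**The limiting law.** Extend $(i_t,\xi_t)$ to all $t\in\mathbb Z$, and let $X^m$ be the run that is zero up to time $-m$. Given the sites, it is a centered Gaussian process with independent pairs. By induction, every coordinate has conditional variance at most $\bar v$.

The difference of two runs with the same inputs follows Eq. (1) without noise. Consider its largest coordinate over the last $\tau+1$ states, measured in absolute value or in conditional $L^2$ norm. This quantity never increases.

Divide time into blocks of length $\lceil2n\ell\rceil+\tau$. If every site is written in the first $\lceil2n\ell\rceil$ steps of a block, the quantity shrinks by a factor $q$ over that block. These events are independent and each has probability at least $1/2$.

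Hence $X^m$ converges in $L^2$ to a stationary process $X$ with the same conditional properties. If $m$ spans $k$ blocks, then
$$\mathbb E|X_0(j)-X_0^m(j)|^2\le\bar v\Big(\frac{1+q^2}2\Big)^k.\tag{13}$$
The same contraction shows that, from any initial law, $\mu_t$ converges weakly to the law $\mu_\infty$ of $X_0$. Total variation is weakly lower semicontinuous. It suffices to prove $\mathrm{TV}(\mu_\infty,\pi)\to1$.

**The case $\gamma>1/2$.** Let
$$\Phi(x)=\sum_{k\le n/2}\Big[\frac\rho2(x_{2k-1}^2+x_{2k}^2)-x_{2k-1}x_{2k}\Big].$$
Under $\pi$, it has mean zero and variance $O(n)$.

Under $\mu_\infty$, all coordinates have the same variance $v$. Stationarity of $\mathbb EX_t(1)X_t(2)$ and Eq. (1) give
$$\mathbb EX_0(1)X_0(2)=\rho\,\mathbb EX_0(1)X_{-\tau}(1)=\rho v-\frac\rho2\mathbb E\big(X_0(1)-X_{-\tau}(1)\big)^2.$$
Site 1 is written in the last $\tau$ steps with probability at least $\tau/(2n)$. In that case, the noise of its last write contributes $\sigma^2$ to the conditional variance of the difference. Thus $\mathbb E\Phi(X_0)\ge\rho\sigma^2\tau/8$.

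Let $m$ span $\lceil\ell^2\rceil$ blocks, so $m=O(n\ell^3)$. By Eq. (13) and Cauchy–Schwarz, $\mathbb E|\Phi(X_0)-\Phi(X_0^m)|=o(1)$. Given the sites, $\Phi(X_0^m)$ has variance $O(n)$. Changing one site choice affects at most two pairs, so it changes the conditional mean by $O(1)$. The Efron–Stein inequality then gives $\mathrm{Var}\,\Phi(X_0^m)=O(n\ell^3)=o(\tau^2)$.

By Chebyshev's inequality, the event $\{\Phi>\rho\sigma^2\tau/16\}$ has probability tending to one under $\mu_\infty$ and to zero under $\pi$.

**The case $\gamma>1/v_*$, where $v_*=1+\omega^2(\rho+\rho^2)$.** Choose $v'<v_*$ with $\gamma v'>1$. For each pair, let
$$U=\sqrt{(1+\rho)/2}\,(x_1-x_2).$$
Under $\pi$, these variables are standard normal. The probability that any of them exceeds $\sqrt{2\ell}$ tends to zero.

Fix an integer $k$, and place $4k+2$ consecutive intervals of length $\lfloor n/(4k+2)\rfloor$ in the last $n$ steps. For large $n$, this length exceeds $2\tau$. Call a pair *marked* if its writes in those $n$ steps are exactly the following:

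- one write in each of the intervals $2,4,\dots,4k$, alternating between its two sites;
- one write to each site in the last interval, at most $\tau$ steps apart.

The first $2k$ writes of a marked pair read current values. They form $k$ sequential sweeps, which preserve the target and whose linear part has $\ell_\infty$ operator norm at most $q^k$. The conditional covariance of the pair is then within $O(q^{2k})$ of the target covariance. The last two writes collide. By Eq. (2), we can fix $k$ so large that $U$ has conditional variance at least $v'$ for every marked pair.

There are $\Omega(n^{2k+1}\tau)$ admissible write patterns for a pair. Each has probability $n^{-2k-2}(1-2/n)^{n-2k-2}$. The number $N$ of marked pairs thus has $\mathbb EN=\Omega(\tau)$.

Resampling one site choice lowers $N$ by at most two, and only when the old or the new site belongs to a marked pair. The one-sided Efron–Stein inequality gives $\mathrm{Var}\,N\le4(2k+4)\mathbb EN$. Hence $N=\Omega(\tau)$ with probability tending to one.

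Given the sites, the marked pairs are independent. Each has $U>\sqrt{2\ell}$ with probability at least $n^{-1/v'-o(1)}$. Since $\gamma>1/v'$, at least one does so with probability tending to one. ∎

*Proof of Proposition 5.8.* Let $a=2\sqrt{\log n/\nu}$. Relative to $\mathcal N(0,I_2)$, the normalizing constant of a pair lies in $[1/2,1]$. Under $\pi$, a given pair therefore has $x+y\ge a$ with probability at most $2n^{-2}$. With probability tending to one, no pair does.

On $\{x+y\le0\}$, the pair density is at least $\varphi(x)\varphi(y)$, and each conditional density is at least $\varphi$. Mark pairs in the first $n$ steps as above, with $k=0$. With probability tending to one, $\Omega(n^\gamma)$ pairs are marked.

Consider the event that a marked pair starts with $x,y\le-a$ and that both colliding writes land in $[a/2,a]$. Its probability is at least
$$\mathbb P(\xi\le-a)^2\,\mathbb P(a/2\le\xi\le a)^2=n^{-5/\nu-o(1)}.$$
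Pairs are independent given the sites, and $\gamma>5/\nu$. So some pair ends with $x+y\ge a$ with probability tending to one. ∎

## C Supporting Lemmas

**Lemma C.1 (Known inequalities).**

- **(F1)** (Donsker–Varadhan.) $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. In particular, $\mathbb E_Pf\le\mathrm{KL}(P\|P')+2\mathbb E_{P'}f$ when $0\le f\le1$.
- **(F2)** (Ascolani et al., 2024.) If a Gaussian $\pi$ has precision matrix $Q\succeq\kappa^{-1}I$ with unit diagonal, then every $\mu$ with finite divergence satisfies
$$\mathrm{KL}(\mu\|\pi)\le\kappa\sum_i\mathbb E_\mu\mathrm{KL}\big(\mu(\cdot\mid X_{-i})\,\|\,\pi(\cdot\mid X_{-i})\big).$$
- **(F3)** (Entropy decay from the inequality of Gross, 1975.) For an independent standard normal $\eta$, the map $z\mapsto\sqrt{1-\omega}\,z+\sqrt\omega\,\eta$ multiplies the divergence from $\mathcal N(0,1)$ by at most $1-\omega$.
- **(F4)** (Talagrand, 1996.) There is a coupling of $X\sim\mu$ and $X^*\sim\pi$ with $\mathbb E\|Q^{1/2}(X-X^*)\|^2\le2\,\mathrm{KL}(\mu\|\pi)$.
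- **(F5)** (Maurer, 2006; Boucheron et al., 2013, Theorem 6.19.) Let $f\ge0$ be a function of independent variables, and let $f_s\le f$ not depend on the $s$-th variable. If $\sum_s(f-f_s)^2\le af$ for some $a>0$, then $\log\mathbb Ee^{f/a}\le2\mathbb Ef/a$.

**Lemma C.2.** *For adapted $w_s\ge0$ and any interval $W$ of at most $n$ steps,*
$$\mathbb E\Big\|\sum_{s\in W}w_se_{i_s}\Big\|^2\le6\sum_{s\in W}\mathbb Ew_s^2.$$

*Proof.* Let $a$ be the partial sum before step $s$. Then $\|a+w_se_{i_s}\|^2\le\|a\|^2+a(i_s)^2+2w_s^2$. By Assumption 5.2, $\mathbb Ea(i_s)^2=\mathbb E\|a\|^2/n$. Iterate and use $2(1+1/n)^n\le6$. ∎

**Lemma C.3.** *In the setting of Appendix A, suppose that $H_s\le G_s$ for all $s\le t$. Then, for $t_0\le s\le t$ and a constant $C$ depending only on $\kappa$,*
$$\varepsilon\,\mathbb E\|Y_s-X_s\|^2\le C\,\Xi,\qquad\varepsilon\,\mathbb E\|X_s-X_t\|^2\le C\,\Xi,\qquad\sum_{k\in W}\mathbb Eu_k^2\mathbf 1\{|u_k|>\ell\}\le C\,\Xi.$$

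*Proof.* Let
$$\alpha_k=\mathbb E\Big\|\sum_{(k-\tau)_+<s\le k}|u_s|e_{i_s}\Big\|^2.$$
This bounds both $\mathbb E\|Y_k-X_k\|^2$ and $\mathbb E\|X_s-X_k\|^2$ for $(k-\tau)_+\le s\le k$.

Couple $X_{s-1}$ with $X^*\sim\pi$ by (F4), independently of $(i_s,\xi_s)$. Write $u_s=g_s+q_s$, where
$$g_s=-\omega(QX^*)_{i_s}+\sigma\xi_s\sim\mathcal N(0,2\omega),\qquad q_s=\omega\big(Q(X^*-X_{s-1})+A(Y_{s-1}-X_{s-1})\big)_{i_s}.$$
Then
$$\mathbb Eq_s^2\le\frac2n\big(2\kappa H_{s-1}+\kappa^2\alpha_{s-1}\big),\qquad\mathbb Eu_s^2\le4+2\mathbb Eq_s^2.\tag{14}$$

We claim that $\alpha_k\le C_0\tau(1+G_k/n)$ for all $k\le t$, with $C_0=200\kappa$. This holds at $k=0$. If it holds before $k$, then Lemma C.2 and Eqs. (3) and (14) give
$$\alpha_k\le6\tau\Big[4+\frac{16\kappa G_k}n+8\kappa^2C_0\varepsilon\Big(1+\frac{G_k}n\Big)\Big]\le C_0\tau\Big(1+\frac{G_k}n\Big),$$
once $48\kappa^2\varepsilon\le1/2$.

The claim and Eq. (3) give the first two bounds. With Eq. (14), they also give $\sum_{s\in W}\mathbb Eq_s^2\le C\,\Xi$. The third bound follows from
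$$u_s^2\mathbf 1\{|u_s|>\ell\}\le4q_s^2+4g_s^2\mathbf 1\{|g_s|>\ell/2\},$$
since the last term has superpolynomially small mean. ∎

**Lemma C.4.** *Let $\ell\ge1$. Let $D,\hat D$ be real random variables with $|\hat D|\le2\ell$, and let $\xi$ be an independent standard normal. Put $\hat g(y)=\mathbb EL(y,\hat D)$. For an absolute constant $C$,*
$$\mathrm{KL}\big(\mathrm{Law}(\xi+D)\,\|\,\mathcal N(0,1)\big)\le C\ell^2\Big[\mathbb E(D-\hat D)^2+\int_{|y|\le4\ell}\psi(\hat g-1)\varphi\,dy+e^{-\ell^2}\Big].$$

*Proof.* We first show that, for all $g\ge0$,
$$g\log g-g+1\le(3+\log_+g)(\sqrt g-1)^2.$$
For $g\le1$, the bound $\log g\le2(\sqrt g-1)$ shows that the left side is at most $(1+2\sqrt g)(\sqrt g-1)^2$. For $g=e^{2x}\ge1$, the inequality with $2$ in place of $3$ reads $3e^{2x}-4(1+x)e^x+1+2x\ge0$. This function and its derivative vanish at zero, and it is convex on $[0,\infty)$.

Now let $g(y)=\mathbb EL(y,D)$, which is at most $e^{y^2/2}$. Put $w(y)=3+y^2/2$. The divergence is at most
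$$\int w(\sqrt g-1)^2\varphi\,dy\le2\int w(\sqrt g-\sqrt{\hat g})^2\varphi\,dy+2\int w(\sqrt{\hat g}-1)^2\varphi\,dy.$$

For the first integral on the right, use joint convexity of $(x,x')\mapsto(\sqrt x-\sqrt{x'})^2$ and the bound
$$\int w(y)\big(\sqrt{\varphi(y-a)}-\sqrt{\varphi(y-b)}\big)^2dy\le C(1+b^2)(a-b)^2.$$
For $|a-b|\le1$, this bound follows by integrating $\partial_c\sqrt{\varphi(y-c)}=\frac{y-c}2\sqrt{\varphi(y-c)}$ between $a$ and $b$ and applying Cauchy–Schwarz. For $|a-b|>1$, the left side is at most $C(1+a^2+b^2)$, which suffices. Taking $a=D$ and $b=\hat D$ gives the first term of the lemma.

For the second integral, use $(\sqrt{\hat g}-1)^2\le\psi(\hat g-1)$ on $|y|\le4\ell$. Elsewhere use $(\sqrt{\hat g}-1)^2\le\hat g+1$. Since $|\hat D|\le2\ell$, that region contributes at most $C\ell^2e^{-\ell^2}$. ∎
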